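# Exact Sampling Threshold of Finite-Time Diagonal-Precision Methods under Variance-Profile Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of diagonal expectation propagation (EP) solves one linear system whose diagonal precisions are computed coordinatewise from earlier iterates. This paper determines how many Gaussian measurements such methods need when they make $T$ solves and the variance profile is optimized under an average power constraint. The signal has i.i.d. sub-Gaussian entries whose law mixes finitely many atoms with an absolutely continuous part of weight $d<1$. The dimension grows at fixed $T$, and the profile may depend on the noise level $\sigma$. We prove that the error can be made to vanish with $\sigma$ at every sampling rate above
$$\delta_T=\frac{d}{1-(1-d)^T}\qquad(\delta_T=1/T\text{ if }d=0),$$
and at no rate below it. If the continuous part has a density bounded above and away from zero near the atoms, two finer results hold. At rates strictly between $\delta_T$ and $\delta_{T-1}$, the optimal mean-square error has exact order $\sigma^{2/(2^T-1)}$. Error $O(\sigma^2)$ at rate $d+\epsilon$ takes $\Theta(1/\epsilon)$ solves, whereas vanishing error takes $\Theta(\log(1/\epsilon))$. Finally, the threshold equals $1$ for every $T$ if the profile has bounded dynamic range, or if $d>0$ and the precisions are deterministic. The lower bounds cover clipped diagonal EP. The upper bounds use a simpler thresholding method in the same class.

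## I. Introduction

### A. Motivation

Consider the recovery of $x\in\mathbb R^N$ from $M\approx\delta N$ measurements $y=Ax+w$. Suppose that a fraction $d$ of the entries of $x$ come from a density and the others from a finite set. Then $d$ is the Rényi information dimension of the prior, and it is the critical sampling rate of the optimal decoder [2]. Approximate message passing (AMP) reaches this rate when the entries of $A$ have a spatially coupled variance profile and the number of iterations tends to infinity [3], [4].

Xiao and Slock [1] study diagonal EP [5], [6] under a variance profile for a fixed number of iterations. An EP iteration is stronger than an AMP iteration in two ways: it solves a global linear system, and it gives each coordinate its own data-dependent precision. They describe the cavities as a Gaussian process with memory, subtract that memory with an oracle, and leave implementable corrections open.

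Their setting leaves two things free, the profile and the rule that turns past iterates into new messages. We ask how much can be gained by optimizing both at a fixed horizon $T$. One solve needs $\delta\ge1$, and no decoder goes below $d$. We find the exact threshold for every $T$ in between.

### B. Proof Strategy and Main Technical Difficulty

The formula has a simple interpretation. A coordinate uses one measurement in the round in which it is first determined accurately. Afterwards the decoder can tell whether it is an atom and, if so, hold it fixed with a large precision. From then on it uses $d$ measurements on average. If $f_t$ is the fraction determined after $t$ rounds, then
$$(f_t-f_{t-1})+df_{t-1}\le\delta,$$
and $f_T=1$ forces $\delta\ge\delta_T$.

The difficulty is to justify this count for every message rule and every profile. A profile may have no block structure, and its dynamic range may diverge as $\sigma\to0$. We reduce each method to a deterministic array of scalar precisions. In each round, every row of $A$ then distributes at most one unit of weight among the columns. The threshold follows from this budget alone. The noise-sensitivity bounds need a further fact: the weights of one row in different rounds are linked, because they come from the same variances.

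For the upper bounds, columns are grouped at widely separated powers, and one new group is solved for in each round.

### C. Related Work

The closest results are the information-theoretic threshold of Wu and Verdú [2] and its attainment by spatial coupling [3], [4]. They do not limit the number of iterations. The speed of the AMP decoding wave on particular coupled chains is studied in [9], [10]. We know of no earlier threshold for a fixed number of solves optimized over all profiles.

Celentano, Montanari and Wu [11] bound the error of first-order methods after a given number of multiplications by an i.i.d. matrix. Section V adapts the orthogonalization proof of Montanari and Wu [12]. Dudeja, Liu and Ma [13] allow spectral functions of the matrix in a spiked model, and [14] gives a state evolution for saddle-point updates with i.i.d. matrices. Orthogonal and vector AMP [7], [8] use solves with scalar precisions.

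Our budget inequality is a nonlinear form of the effective-bandwidth constraint of Tse and Hanly [15]. Unequal powers with successive decoding are classical [16] and have been used for sparse detection [17]. Alternating thresholding and least squares for a few stages is the idea of StOMP [18]. Our construction combines these ideas with a debiasing step, as in [25], computed on held-out rows.

The main external tool is the state evolution of Han [19], which builds on [20]. No theorem of [1] is used.

### D. Contributions

All results concern the priors and methods defined in Section III.

1. The sampling threshold with $T$ solves, optimized over all profiles, is $\delta_T$ (Theorem 3).
2. Under a density condition near the atoms, the smallest sufficient $T$ gives optimal error of order $\sigma^{2/(2^T-1)}$ (Theorem 4). Under the same condition, error $O(\sigma^2)$ takes $\Theta(1/(\delta-d))$ solves (Theorem 5).
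3. The gain over $\delta=1$ requires a profile of diverging dynamic range and, when $d>0$, data-dependent precisions (Theorem 6).

### E. Organization

Section II lists the tools, Section III defines the model, and Section IV states the results. Section V proves a general lower bound, Section VI derives its consequences, and Section VII gives the constructions. Section VIII concludes. The appendices contain the scalar estimates and approximation arguments.

## II. Preliminaries

### A. Notation

Write $\langle a\rangle=N^{-1}\sum_ja_j$ and $\|a\|_N^2=\langle a^2\rangle$. Products, quotients and inequalities of vectors are coordinatewise. "W.h.p." means with probability tending to one as $N\to\infty$, with $T$ and $\sigma$ fixed. Constants never depend on $N$. The letter $Z$ without indices denotes an independent standard normal variable.

### B. Definitions

**Definition 1 (Admissible profile).** The matrix $A$ has independent entries $A_{ij}\sim\mathcal N(0,S_{ij})$, where $S_{ij}=s_{ij}/M$. The profile is *admissible* if the $s_{ij}\ge0$ are bounded uniformly in $N$ and $\sum_{i,j}S_{ij}\le N$.

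The last condition says that the average of the $s_{ij}$ is at most one. Zero variances are allowed. A standard net argument gives $\|A\|\le C$ w.h.p.

**Definition 2 (Regular and smooth functions).** A family of functions $f:\mathbb R^k\to\mathbb R$, indexed by $N$ and by a coordinate, is *regular* if $|f(z)|\le C(1+|z|)$ and the family is equicontinuous on compact sets. It is *smooth* if, in addition, it is $C^3$ with derivatives of orders one to three bounded by $C(1+|z|)^C$.

### C. Results

**Theorem 1 (External input; a case of [19, Definition 2.3 and Theorem 2.4]).** Let $H$ be a symmetric $n\times n$ matrix whose upper triangle has independent centered Gaussian entries of variance $O(1/n)$. For deterministic $\zeta^0$ and fixed $K$, let
$$\zeta^k=H\phi_k(\zeta^0,\dots,\zeta^{k-1}),\qquad k\le K,$$
where $\phi_k$ acts on row $a$ through a $C^3$ function $\phi_{k,a}$. Suppose that $\|\zeta^0\|_\infty$, $|\phi_{k,a}(0)|$ and all derivatives of orders one to three are at most $(\log n)^C$.

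Put $\bar\zeta^0=\zeta^0$ and $\Phi_a^k=\phi_{k,a}(\bar\zeta_a^0,\dots,\bar\zeta_a^{k-1})$. Define $\bar\zeta_a^k$ and centered Gaussian vectors $\Xi_a$, independent over $a$, recursively by
$$\mathbb E\,\Xi_a^k\Xi_a^l=\sum_b\mathbb EH_{ab}^2\,\mathbb E\Phi_b^k\Phi_b^l,\qquad
\bar\zeta_a^k=\Xi_a^k+\sum_{1\le l<k}\Big(\sum_b\mathbb EH_{ab}^2\,\mathbb E\,\partial_{\Xi_b^l}\Phi_b^k\Big)\Phi_a^l .$$
Then $\mathbb E\Psi(\zeta_a,\zeta_b)-\mathbb E\Psi(\bar\zeta_a,\bar\zeta_b)\to0$. The convergence is uniform over rows $a,b$ and over $C^3$ functions $\Psi$ whose derivatives of orders zero to three are at most $(\log n)^C(1+|\cdot|)^C$.

**Lemma 1 (Coercivity).** For $\epsilon,\delta>0$ there are $\vartheta,C>0$ with the following property. Let $G$ be a standard Gaussian matrix with $n\le\delta N$ rows and at most $N$ columns. Let $F$ be a set of at most $n-\epsilon N$ columns, independent of $G$. Then w.h.p.
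$$\|u\|\le C\big(N^{-1/2}\|Gu\|+\|u_{\mathcal P}\|\big)$$
for all $u$ and all sets $\mathcal P$ such that at most $\vartheta N$ columns lie outside $F\cup\mathcal P$.

*Proof.* Fix $n'\le n-\epsilon N/2$ columns. By [21, Theorem II.13], their least singular value is below $\sqrt n-\sqrt{n'}-s$ with probability at most $e^{-s^2/2}$. It is therefore at least $c\sqrt N$ outside probability $e^{-cN}$. For small $\vartheta$, a union bound covers all ways of adding at most $\vartheta N$ columns to $F$. Apply this to $u-u_{\mathcal P}$ and use $\|G\|\le C\sqrt N$. ∎

## III. System Model and Diagonal-Precision Methods

### A. Assumptions

Let $y=Ax+w$ with $M=\lfloor\delta N\rfloor$, an admissible profile, and $w\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. The variables $A,x,w$ are independent.

**Assumption 1 (in force throughout).** The $x_j$ are i.i.d. copies of a nonconstant sub-Gaussian variable $X$ with law $P_X=(1-d)P_{\rm at}+dP_{\rm ac}$, where $0\le d<1$. The law $P_{\rm at}$ has a finite set $\mathcal A$ of atoms and no other mass. The law $P_{\rm ac}$ has a density.

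**Assumption 2 (only where stated).** We have $d>0$, and the density of $P_{\rm ac}$ is bounded above and away from zero in a neighborhood of each atom.

The Bernoulli–Gaussian prior satisfies both assumptions.

### B. Methods with $T$ Solves

**Definition 3.** A *$T$-solve method* computes, for $t=1,\dots,T$,
$$C_t=(A^{\mathsf T}\Omega_tA+\operatorname{diag}\gamma_t)^{-1},\qquad \hat x_t=C_t(A^{\mathsf T}\Omega_ty+\beta_t),\tag{1}$$
together with $v_t=\operatorname{diag}C_t$ and $h_t=A^{\mathsf T}\Omega_t'(y-A\hat x_t)$, subject to the following rules.

- The row weights $\Omega_t,\Omega_t'$ are deterministic, bounded, nonnegative diagonal matrices.
- The entries $\gamma_{t,j}$ and $\beta_{t,j}$ are regular functions of $(\hat x_{s,j},v_{s,j},h_{s,j})_{s<t}$.
- The precisions $\gamma_{t,j}$ lie in a compact subinterval of $(0,\infty)$.
- The output $\hat x_j$ is a regular function of $(\hat x_{s,j},v_{s,j},h_{s,j})_{s\le T}$.

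All functions and bounds may depend on $\sigma$, the prior and the profile.

Diagonal EP, with precisions and posterior variances clipped as in [1], is such a method with $\Omega_t=\sigma^{-2}I$. Indeed, the $v_{t,j}$ are bounded away from zero w.h.p., so their reciprocals can be truncated. The posterior mean is continuous, and it grows at most linearly in the observation $r$, because reweighting by $e^{-\pi(X-r)^2/2}$ cannot increase the mean of $(X-r)^2$.

The class also allows damping and any regular coordinatewise memory correction. The oracle of [1] uses $x$ and is not an estimator.

Let $D_T(\delta,\sigma)$ be the infimum of all $D$ such that some admissible profile and some $T$-solve method give $\|\hat x-x\|_N^2\le D$ w.h.p.

### C. Scalar Errors

For $0\le p\le q$, put $V_p=\operatorname{Var}(X\mid\sqrt pX+Z)$, $m(p)=\mathbb EV_p$, and
$$\mathcal E(p,q)=\mathbb E\frac{V_p}{1+(q-p)V_p},\qquad \bar{\mathcal E}(p,q)=\frac{m(p)}{1+(q-p)m(p)} .$$
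Given two independent Gaussian observations of precisions $p$ and $q-p$, the number $\mathcal E(p,q)$ is the least error of an estimator that is arbitrary in the first and affine in the second.

**Lemma 2.**

- (a) $0<m(q)\le\mathcal E(p,q)\le\bar{\mathcal E}(p,q)\le\min\{m(p),\,(q+1/m(0))^{-1}\}$.
- (b) $\liminf_{q\to\infty}q\,m(q)\ge d$.
- (c) $q\,\mathcal E(p,q)\to1$ as $q\to\infty$, uniformly over bounded $p$.
- (d) Under Assumption 2, $q\,\mathcal E(p,q)\to1$ uniformly as $q/(1+p)^{3/2}\to\infty$.

Part (b) is known [22]. All four parts are proved in Appendix A.

## IV. Main Results

| Result | Content | Proof |
|---|---|---|
| Theorem 2 | Reduction to precision arrays | V |
| Theorem 3 | Sampling threshold | VI-A, VII |
| Theorem 4 | Noise exponent | VI-B, VII |
| Theorem 5 | Stable recovery | VI-C, VII |
| Theorem 6 | Restricted precisions or profiles | VI-D |

### A. General Finite-Time Lower Bound

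Call vectors $0=\lambda_0\le\lambda_1\le\dots\le\lambda_T$ in $\mathbb R^N$ a *feasible array* if, for $1\le t\le T$,
$$\lambda_{t,j}\le\sum_i\frac{S_{ij}}{n_{t,i}},\qquad\text{where}\quad n_{t,i}=\sigma^2+\sum_jS_{ij}e_{t,j},\quad e_{t,j}=\mathcal E(\lambda_{t-1,j},\lambda_{t,j}).\tag{2}$$

**Theorem 2.** Fix $\sigma$ and an admissible profile. Suppose that $\langle m(\lambda_T)\rangle\ge D$ for all large $N$ and all feasible arrays. Then every $T$-solve method satisfies $\|\hat x-x\|_N^2\ge D-o_p(1)$. For methods whose precisions $\gamma_t$ are deterministic, the same holds with $\bar{\mathcal E}$ in place of $\mathcal E$ in (2).

### B. The Sampling Threshold

Define $\delta_T$ by $1/\delta_T=\sum_{s=0}^{T-1}(1-d)^s$, with $\delta_0=\infty$.

**Theorem 3.** If $\delta>\delta_T$, then $D_T(\delta,\sigma)\to0$ as $\sigma\to0$. If $\delta<\delta_T$, then $\inf_{\sigma>0}D_T(\delta,\sigma)>0$.

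For $0<d<\delta$, the critical number of solves is therefore
$$\frac{\log\big(\delta/(\delta-d)\big)}{\log\big(1/(1-d)\big)} .$$
For $d=0.2$, the thresholds at $T=2,5,10,20$ are about $0.556$, $0.297$, $0.224$ and $0.202$. The error floor below the threshold depends on $T$ and may be very small.

### C. Noise Sensitivity

**Theorem 4.** Under Assumption 2, let $\delta_T<\delta<\delta_{T-1}$. There are $c,C>0$, depending only on $(P_X,\delta,T)$, such that for all small $\sigma$,
$$c\,\sigma^{2/(2^T-1)}\le D_T(\delta,\sigma)\le C\,\sigma^{2/(2^T-1)} .$$

**Theorem 5.**

- (a) If $d>0$ and $\delta<d+(1-d)/T$, then $D_T(\delta,\sigma)/\sigma^2\to\infty$ as $\sigma\to0$.
- (b) Under Assumption 2, if $T\ge3$ and $\delta>d+(1-d)/\lfloor T/3\rfloor$, then $D_T(\delta,\sigma)=O(\sigma^2)$ as $\sigma\to0$.

Part (a) applies in particular to every spatially coupled profile, although each solve acts on the whole chain.

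### D. Restricted Precisions or Profiles

**Theorem 6.** Fix $T$ and $\delta<1$. Restrict the definition of $D_T$ in either of the following ways:

- (a) $d>0$ and all precisions $\gamma_t$ are deterministic;
- (b) $0<\max s_{ij}\le\kappa\min s_{ij}$, with $\kappa$ independent of $\sigma$.

Then $\inf_{\sigma>0}D_T(\delta,\sigma)>0$.

For $\delta>1$, one ridge solve with a flat profile suffices, so both restricted thresholds equal $1$. Case (a) includes vector AMP run with its state-evolution precisions.

## V. Proof of the General Finite-Time Lower Bound

### A. Programs and Their State Evolution

A *program* computes
$$u^k=Af_k(z^1,\dots,z^{k-1}),\qquad z^k=A^{\mathsf T}g_k(y,u^1,\dots,u^k),\qquad k\le K,$$
and outputs $f_{K+1}(z^1,\dots,z^K)$. Here $K$ is fixed, and the functions are smooth and act coordinatewise.

The program has *$T$ rounds* if there are $0=k_0\le\dots\le k_T=K$ such that, for $k_{t-1}<k\le k_t$,
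$$f_k=\phi_0+\sum_{k_{t-1}<l<k}\phi_l\,z^l,\tag{3}$$
where $\phi_0$ and the $\phi_l$ depend only on $z^1,\dots,z^{k_{t-1}}$. It has *deterministic slopes* if the $\phi_l$ with $l>0$ do not depend on the data.

Let $\mathcal C_T$ be the class of random vectors that, for every $\epsilon>0$, are w.h.p. within $\epsilon$ in $\|\cdot\|_N$ of the output of some $T$-round program.

**Proposition 1.** The output of a $T$-solve method lies in $\mathcal C_T$. If its precisions are deterministic, programs with deterministic slopes suffice.

The proof is in Appendix C. It remains to prove Theorem 2 for programs. The lower bounds therefore hold on all of $\mathcal C_T$, which permits any fixed number of solves per round.

We attach centered Gaussian vectors $(U_i^0,\dots,U_i^K)$ to the rows and $(Z_j^1,\dots,Z_j^K)$ to the columns, independent of $X$. Put
$$Y_i=U_i^0+\sigma Z,\quad F_j^0=X,\quad F_j^k=f_{k,j}(\mathsf z_j^1,\dots,\mathsf z_j^{k-1}),\quad G_i^k=g_{k,i}(Y_i,\mathsf u_i^1,\dots,\mathsf u_i^k),$$
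where recursively
$$\begin{aligned}
\mathsf u_i^k&=U_i^k+\sum_{1\le l<k}\Big(\sum_jS_{ij}\,\mathbb E\,\partial_{Z_j^l}F_j^k\Big)G_i^l, &\quad \mathbb EU_i^kU_i^l&=\sum_jS_{ij}\,\mathbb EF_j^kF_j^l,\\
\mathsf z_j^k&=Z_j^k+\sum_{0\le l\le k}\Big(\sum_iS_{ij}\,\mathbb E\,\partial_{U_i^l}G_i^k\Big)F_j^l, &\quad \mathbb EZ_j^kZ_j^l&=\sum_iS_{ij}\,\mathbb EG_i^kG_i^l .
\end{aligned}\tag{4}$$

**Proposition 2.** The coefficients and covariances in (4) are uniformly bounded. Let $\Psi_j$ be $C^3$ functions with at most quadratic growth and polynomially bounded derivatives, uniformly in $j$ and $N$. Then
$$\frac1N\sum_j\Big\{\Psi_j(x_j,z_j^1,\dots,z_j^K)-\mathbb E\Psi_j(X,\mathsf z_j^1,\dots,\mathsf z_j^K)\Big\}\xrightarrow{p}0 .$$

Appendix B derives this from Theorem 1.

### B. Measurement Side

Let $b_j^k$ be the coefficient of $F_j^0$ in (4), and put $R_j^k=b_j^kX+Z_j^k$. Define
$$\lambda_{t,j}=\sup_{a\in\mathbb R^{k_t}}\Big\{2\sum_ka_kb_j^k-\operatorname{Var}\sum_ka_kZ_j^k\Big\}.\tag{5}$$
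These numbers are nondecreasing in $t$, and $\lambda_0=0$.

Fix $t$ and $a$, and put $G_i=\sum_ka_kG_i^k$. This is a function of $Y_i$ and $U_i^1,\dots,U_i^{k_t}$. The expression in braces in (5) equals
$$\sum_iS_{ij}\big(2\,\mathbb E\,\partial_{Y_i}G_i-\mathbb EG_i^2\big).$$

Let $\omega_i=\operatorname{Var}(U_i^0\mid U_i^1,\dots,U_i^{k_t})$, and let $\tilde Y_i$ be the residual of $Y_i$ after regression on these variables. It is independent of them and has variance $\sigma^2+\omega_i$. Gaussian integration by parts and completion of the square give
$$2\,\mathbb E\,\partial_{Y_i}G_i-\mathbb EG_i^2=\mathbb E\Big[\frac{2\tilde Y_iG_i}{\sigma^2+\omega_i}-G_i^2\Big]\le\frac1{\sigma^2+\omega_i}.$$
Together with (4), this yields
$$\lambda_{t,j}\le\sum_i\frac{S_{ij}}{\sigma^2+\omega_i},\qquad
\omega_i=\min_a\sum_jS_{ij}\,\mathbb E\Big(X-\sum_{k=1}^{k_t}a_kF_j^k\Big)^2 .\tag{6}$$

### C. Signal Side

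Fix $j$ and drop it from the notation. Since (5) is finite, $\sum a_kZ^k=0$ implies $\sum a_kb^k=0$. Apply Gram–Schmidt to $Z^1,Z^2,\dots$, discarding zero residuals, and apply the same linear operations to $R^1,R^2,\dots$. We obtain observations
$$\tilde R^l=\alpha_lX+\tilde Z^l$$
with independent standard noises and the same successive linear spans as the $R^k$. By (5), $\lambda_t$ is the sum of the $\alpha_l^2$ over the first $t$ rounds.

Call the observations of round $t$ *new* and the earlier ones *old*. By induction on $k$ in (3) and (4), each $F^k$ and $\mathsf z^k$ with $1\le k\le k_t$ has the form $\phi_0+\phi\cdot\tilde R_{\rm new}$, where $\phi_0$ and $\phi$ are functions of the old observations. The same is true of their linear combinations.

Given the old observations, the variance $V$ of $X$ has the law of $V_{\lambda_{t-1}}$. The conditional error of $\phi_0+\phi\cdot\tilde R_{\rm new}$ is at least
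$$(1-\phi\cdot\alpha_{\rm new})^2V+|\phi|^2\ \ge\ \frac{V}{1+(\lambda_t-\lambda_{t-1})V}.$$
Hence $\omega_i\ge\sum_jS_{ij}e_{t,j}$, and (6) shows that the array is feasible.

With deterministic slopes, $\phi$ is deterministic. We may then take the expectation before minimizing over $\phi$, which gives $\bar{\mathcal E}$.

Finally, $F_j^{K+1}$ is a function of Gaussian observations of total precision $\lambda_{T,j}$, so its error is at least $m(\lambda_{T,j})$. Proposition 2 completes the proof of Theorem 2. ∎

## VI. Consequences of the General Bound

By Theorem 2, it suffices to bound $\langle m(\lambda_T)\rangle$ for an arbitrary feasible array. Constants in this section do not depend on $\sigma$, the profile or the array.

Put $e_{0,j}=m(0)$. By Lemma 2(a), $e_{t,j}$ and $n_{t,i}$ are nonincreasing in $t$. If $d>0$, parts (a) and (b) give
$$e_{t,j}\asymp m(\lambda_{t,j})\asymp(1+\lambda_{t,j})^{-1}.\tag{7}$$

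Define the *load* of column $j$, and the *share* that row $i$ gives to a set $B$ of columns, by
$$\ell_{t,j}=\lambda_{t,j}e_{t,j},\qquad \mu_{t,i}(B)=\frac1{n_{t,i}}\sum_{j\in B}S_{ij}e_{t,j}\le1 .$$
Multiplying (2) by $e_{t,j}$ gives the budget inequality
$$\sum_{j\in B}\ell_{t,j}\le\sum_i\mu_{t,i}(B)\le\delta N .\tag{8}$$
These facts also hold for arrays defined with $\bar{\mathcal E}$. Below, $\eta>0$ is a small constant.

### A. The Threshold

By Lemma 2, choose $0=K_0<K_1<\cdots$ such that
$$q\,m(q)\ge d-\eta\quad\text{and}\quad q\,\mathcal E(p,q)\ge1-\eta\qquad\text{whenever }p\le K_l,\ q\ge K_{l+1}.\tag{9}$$

Suppose $\lambda_{T,j}>K_T$, and let $\tau$ be the first round with $\lambda_{\tau,j}>K_\tau$. Then $\ell_{\tau,j}\ge1-\eta$, and $\ell_{t,j}\ge d-\eta$ for $t>\tau$. The identity
$$(1-d)^{T-\tau}+d\sum_{t=\tau+1}^T(1-d)^{T-t}=1\tag{10}$$
gives $\sum_t(1-d)^{T-t}\ell_{t,j}\ge1-T\eta$. By (8), the average of this sum over all $j$ is at most $\delta/\delta_T$. Hence
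$$\langle m(\lambda_T)\rangle\ge m(K_T)\Big(1-\frac{\delta}{\delta_T(1-T\eta)}\Big).$$
This is positive when $\delta<\delta_T$ and $\eta$ is small, which proves the lower bound in Theorem 3. ∎

### B. The Noise Exponent

Assume $\sigma\le1$. By (2) and the power constraint, $\langle\lambda_T\rangle\le\sigma^{-2}$. For $T=1$, the lower bound follows from Markov's inequality and (7).

Let $T\ge2$. We show that columns with error much smaller than $\sigma^{2/(2^T-1)}$ must fit within the budget of only $T-1$ rounds.

*Step 1: jumps.* Suppress $j$ and put $a_t=\log(e_0/e_t)$. This sequence is nondecreasing, and $a_t=\log(1+\lambda_t)+O(1)$ by (7).

Call round $t$ a *jump* if $a_t\ge\frac32a_{t-1}+K$. By Lemma 2(b) and (d), we can fix $K$ so large that a jump has load at least $1-\eta$ and every later round has load at least $d-\eta$. Before the first jump, $a_t\le K':=2K(3/2)^T$.

*Step 2: a reference schedule.* For $\theta>0$, define
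$$\theta_t=K'+2K+2^{T-t}\theta,\qquad\Theta_t=\theta_1+\dots+\theta_t,\qquad\tilde a_t=a_t-\Theta_t .$$
Then $\tilde a_0=0$ and
$$\theta_{t+1}=\tfrac12(\theta_t+K')+K.\tag{11}$$
By Markov's inequality, all but $\eta N$ columns have $a_T\le\log\sigma^{-2}+C$. These columns have $\tilde a_T<0$ whenever
$$\theta\ge\theta_*:=\frac{\log\sigma^{-2}+C}{2^T-1}.$$

For $s<t$, the difference $\tilde a_s-\tilde a_t$ is affine in $\theta$ with slope at least one. So, for each column, the values of $\theta$ at which some such difference has modulus below $\log(1/\eta)$ form a set of measure at most $T^2\log(1/\eta)$. By averaging, fix
$$\theta\in\big[\theta_*,\ \theta_*+T^2\eta^{-1}\log(1/\eta)\big]$$
at which this happens for at most $\eta N$ columns.

Call a column *good* if it is in neither exceptional set and $a_T>K'+\theta_T$.

*Step 3: deleting one round per column saves one round per row.* For a good column and $1\le l\le T$, let $t_l$ be the minimizer of $\tilde a_t$ over $l\le t\le T$. Put
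$$\Sigma_l=\sum_{t\ge l,\ t\ne t_l}\ell_t .$$
Fix $l$. For $t\ge l$, let $B_t$ be the set of good columns with $t_l\ne t$. On $B_t$, the separation in Step 2 gives
$$\exp(\Theta_t)\,e_t\le\eta\sum_{s\ge l}\exp(\Theta_s)\,e_s .$$
For a row $i$, take the $t\ge l$ that maximizes $\exp(\Theta_t)\,n_{t,i}$. For this $t$, the last display gives $\mu_{t,i}(B_t)\le T\eta$. Each of the other $T-l$ shares is at most one. By (8),
$$\sum_{j\text{ good}}\Sigma_l(j)\le\delta N\,(T-l+T\eta).\tag{12}$$

*Step 4: the remaining load of a good column.* We claim that some $r\in\{1,\dots,T-1\}$ satisfies
$$\Sigma_l+T\eta\ge\begin{cases}1+d(T-1-r),&l\le r,\\ d(T-l),&l>r.\end{cases}\tag{13}$$
Let $\tau$ be the first jump, which exists because $a_T>K'$. The second bound in (13) holds for every $l\ge\tau$. There are three cases.

1. *$t_\tau\ne\tau$.* Then $\tau<T$, and $t_l\ne\tau$ for all $l\le\tau$. For such $l$, the sum $\Sigma_l$ contains round $\tau$ and at least $T-1-\tau$ later rounds. Take $r=\tau$.

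2. *$t_\tau=\tau$ and $\tilde a_{\tau-1}<\tilde a_\tau$.* Then $\tau\ge2$, since otherwise $0<\tilde a_1\le\tilde a_T<0$. For $l<\tau$ we have $t_l<\tau$, so $\Sigma_l$ contains every round from $\tau$ on. Take $r=\tau-1$.

3. *$t_\tau=\tau$ and $\tilde a_\tau\le\tilde a_{\tau-1}$.* Then $a_\tau\le K'+\theta_\tau$, so $\tau<T$ because the column is good. Since $\tilde a_{\tau+1}>\tilde a_\tau$, equation (11) gives $a_{\tau+1}-a_\tau>\theta_{\tau+1}\ge a_\tau/2+K$. Thus both $\tau$ and $\tau+1$ are jumps, and only one round is deleted. Take $r=\tau$.

This proves (13).

*Step 5: summation.* Put $c_0=0$ and $c_l=(1-d)^{T-1-l}$ for $1\le l\le T-1$. The weights $c_l-c_{l-1}$ are nonnegative and sum to one.

The right side of (13) lists the tail sums of the sequence $(0,\dots,0,1,d,\dots,d)$ of length $T-1$. Summation by parts and (10), with $T-1$ in place of $T$, give
$$\sum_l(c_l-c_{l-1})\Sigma_l\ge1-T\eta .$$
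Also $\sum_l(c_l-c_{l-1})(T-l)=\sum_lc_l=1/\delta_{T-1}$. By (12), the fraction of good columns is at most
$$\frac{\delta\,(1/\delta_{T-1}+T\eta)}{1-T\eta}.$$
Since $\delta<\delta_{T-1}$, this is below $1-3\eta$ for small $\eta$. At least $\eta N$ columns therefore have $a_T\le K'+\theta_T\le\theta_*+C$. By (7),
$$\langle m(\lambda_T)\rangle\ge c\exp(-\theta_*)\ge c'\sigma^{2/(2^T-1)} .$$
This is the lower bound in Theorem 4. ∎

### C. Stable Recovery

Fix $R<\infty$ and suppose $\langle m(\lambda_T)\rangle\le R\sigma^2$. We show that the rows needed to finish the late columns cannot also serve the early ones.

Let $C_0$ satisfy $e_T\le C_0m(\lambda_T)$, as in (7). Choose the sequence in (9) so that also
$$K_{l+1}\ge\frac{C_0R}{\eta^2m(K_l)}.$$
Each column has $T$ values $\lambda_{t,j}$. Hence, among the first $\lceil T/\eta\rceil$ intervals $(K_l,K_{l+1})$, some interval $(K,K')$ contains a value of at most $\eta N$ columns. Discard these columns, and also those with $m(\lambda_{T,j})>R\sigma^2/\eta$. At least $(1-2\eta)N$ columns remain.

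For small $\sigma$, each remaining column has a round $\tau_j$ with $\lambda_{\tau_j-1,j}\le K$ and $\lambda_{\tau_j,j}\ge K'$. Let $t$ be the most frequent value of $\tau_j$, and put $B=\{j:\tau_j\le t\}$ and $B'=\{j:\tau_j>t\}$. By (9),
$$\sum_{j\in B}\ell_{t,j}+\sum_{j\in B'}\ell_{T,j}\ge(1-2\eta)\Big(d+\frac{1-d}T-\eta\Big)N .\tag{14}$$

On $B$ we have $e_t\le1/K'$. On $B'$ we have $e_t\ge m(K)$ and $e_T\le C_0R\sigma^2/\eta$. Since $n_{T,i}\ge\sigma^2$,
$$\mu_{t,i}(B)\le\frac{\sum_jS_{ij}}{K'n_{t,i}},\qquad\mu_{T,i}(B')\le\frac{C_0R\,n_{t,i}}{\eta\,m(K)} .$$
The product of these shares is at most $\eta\sum_jS_{ij}$. For $a,b\in[0,1]$ we have $a+b\le1+ab$. By (8) and the power constraint, the left side of (14) is therefore at most $(\delta+\eta)N$.

If $\delta<d+(1-d)/T$, this contradicts (14) for small $\eta$. Since $R$ was arbitrary, Theorem 5(a) follows. ∎

### D. Restricted Precisions or Profiles

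*Proof of Theorem 6(a).* Here $1/e_t\le1/m(\lambda_{t-1})+\lambda_t$. By (7),
$$\ell_t\ge1-Ce_t/e_{t-1}.\tag{15}$$
Thus every large drop of the error has load close to one.

Put $K_0=1$ and $K_{l+1}=K_l^T/\eta^2$. As in Section VI-C, one of the first $\lceil T/\eta\rceil$ intervals, say $(K,K')$, contains a ratio $e_{t-1,j}/e_{t,j}$ of at most $\eta N$ columns. Discard these. Let $B_t$ be the set of remaining columns whose last ratio of size at least $K'$ occurs in round $t$.

Fix a row and write $\mu_t=\mu_{t,i}(B_t)$. For $t<s$, the columns of $B_t$ give $n_s\ge K^{-T}\mu_tn_t$. The columns of $B_s$ give $n_t\ge n_{s-1}\ge K'\mu_sn_s$. Hence $\mu_t\mu_s\le K^T/K'=\eta^2$, and so $\sum_t\mu_t\le1+T\eta$.

By (8) and (15), the union of the $B_t$ contains a fraction at most
$$\frac{\delta(1+T\eta)}{1-C\eta^2}<1-2\eta$$
of the columns, for small $\eta$. At least $\eta N$ columns thus have all ratios at most $K$, and hence $e_T\ge m(0)K^{-T}$. Now apply (7). ∎

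*Proof of Theorem 6(b).* We show by induction that $\max_j\lambda_{t,j}$ is bounded. Suppose this holds at $t-1$. By Lemma 2(c), there is $K$ such that $\lambda_{t,j}>K$ implies $\ell_{t,j}\ge\sqrt\delta$. By (8), at most $\sqrt\delta N$ columns have $\lambda_{t,j}>K$, so $\langle e_t\rangle\ge(1-\sqrt\delta)m(K)$. Then (2) gives $\lambda_{t,j}\le\kappa\delta/\langle e_t\rangle$, which closes the induction. Bounded $\lambda_T$ gives a positive error floor. ∎

## VII. Profiles and Methods That Attain the Bounds

### A. Two Designs

Split the columns into $k$ groups. Choose $\rho_1,\dots,\rho_k\in(0,1]$ with $\sigma\le\rho_1\cdots\rho_k$. For $t\le k$, the target accuracy of group $g$ in round $t$ is
$$\Delta_{t,g}=\rho_g\rho_{g+1}\cdots\rho_t\quad(g\le t),\qquad\Delta_{t,g}=1\quad(g>t).$$
For $t>k$, values $\sigma\le\Delta_{t,1}\le\dots\le\Delta_{t,k}\le1$ are chosen later. Let $\Delta_t\in\mathbb R^N$ equal $\Delta_{t,g}$ on group $g$.

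Call $\sqrt{s_{ij}}$ the amplitude, and fix a small $\epsilon>0$. There are three kinds of rows.

- *Probe block $t$*, for $t<T$, has $n_0=\lceil\epsilon N\rceil$ rows, with amplitude $\Delta_{t,1}/\Delta_{t,g}$ on group $g$.
- *Private block $g$*, present only in Design II, has $\lceil(d/k+2\epsilon)N\rceil$ rows, with amplitude one on group $g$ and zero elsewhere.
- The *shared block* consists of all other rows, with amplitude $\rho_1\cdots\rho_{g-1}$ on group $g$.

All amplitudes are at most one, so the profile is admissible.

**Design I** is used when $\delta>\delta_T$. Take $k=T$, and give group $g$ a fraction $\delta_T(1-d)^{g-1}$ of the columns. For small $\epsilon$, the shared block has at least $(\delta_T+2\epsilon)N$ rows. For fixed $\sigma$, this profile is uniformly elliptic, as required in [1].

**Design II** is used when $T=3k$ and $\delta>d+(1-d)/k$. Take groups of equal size. For small $\epsilon$, the shared block has at least $(1-d)N/k$ rows.

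### B. The Method

In round $t$, the weight $\Omega_t$ equals $\Delta_{t,g}^{-2}$ on private block $g$, and $\Delta_{t,1}^{-2}$ on the shared block if $t\le k$. All other weights are zero.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let $L$ be a constant fixed below. The estimate $\hat x_t$ minimizes
$$Q_t(\xi)=\|\Omega_t^{1/2}(y-A\xi)\|^2+\|\xi\|^2+\sum_{j\text{ in groups}<t}\ \sum_{a\in\mathcal A}\chi\Big(\frac{r_{t-1,j}-a}{L\Delta_{t-1,j}}\Big)\frac{(\xi_j-a)^2}{\Delta_{t,j}^2}.\tag{16}$$
For $t<T$, let $\Omega_t'$ be the indicator of probe block $t$, and put
$$r_t=\hat x_t+\frac{M\Delta_t^2}{n_0\Delta_{t,1}^2}\,h_t .$$
This is a $T$-solve method.

**Proposition 3.** There are constants $L,C_*$ and a function $\psi$, depending only on $(P_X,\delta,T)$, with the following properties. First, $\psi(s)=o(s^2)$ as $s\to0$, and under Assumption 2, $\psi(s)\le C_1s^3$ for some $C_1\ge1$. Second, if
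$$\psi(\Delta_{t-1,g})\le\Delta_{t,g}^2\qquad\text{for all }g<t\le T,\tag{17}$$
then w.h.p. $\|(\hat x_t-x)/\Delta_t\|_N^2\le C_*$ for all $t\le T$.

*Proof.* Put $u=(x-\hat x_t)/\Delta_t$. Let $\mathcal P$ consist of the groups $g>t$, together with the coordinates of groups $g<t$ at which some factor $\chi$ in (16) equals one. On $\mathcal P$ we have $\gamma_{t,j}\Delta_{t,j}^2\ge1$. Since $Q_t$ is a nonnegative quadratic minimized at $\hat x_t$,
$$\|\Omega_t^{1/2}A(\Delta_tu)\|^2+\|u_{\mathcal P}\|^2\le Q_t(x)-Q_t(\hat x_t)\le Q_t(x).\tag{18}$$

Take $\vartheta$ from Lemma 1. We prove by induction that w.h.p.:

- (i) at most $\vartheta N$ coordinates of groups $g<t$ have $x_j\in\mathcal A$ and $j\notin\mathcal P$;
- (ii) the last sum in (16), evaluated at $\xi=x$, is at most $2N$.

Both statements are trivial for $t=1$.

*The solve.* All row weights are at most $\sigma^{-2}$, so (ii) gives $Q_t(x)\le(\delta+\mathbb EX^2+3)N$ w.h.p.

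For $t\le k$, the shared rows of $\Omega_t^{1/2}A\operatorname{diag}(\Delta_t)$ form $M^{-1/2}$ times a standard Gaussian matrix, except that the groups $g>t$ carry factors at most one. Those groups lie in $\mathcal P$. Private block $g$ is $M^{-1/2}$ times a standard Gaussian matrix on group $g$.

In Design I, let $F$ consist of group $t$ and the non-atomic coordinates of earlier groups. It is independent of $A$, and
$$\frac{|F|}N\xrightarrow{p}\delta_T(1-d)^{t-1}+d\sum_{g<t}\delta_T(1-d)^{g-1}=\delta_T .$$
Lemma 1, (i) and (18) give $\|u\|^2\le C_*N$.

In Design II, apply Lemma 1 to each private block $g<t$, with $F$ the non-atomic coordinates of that group. This bounds $u$ on the groups $g<t$, and (18) bounds it on the groups $g>t$. If $t\le k$, stack the shared block and private block $t$. The stack has at least $\epsilon N$ more rows than group $t$ has columns, and the contribution of the other groups is already bounded. Lemma 1 again gives $\|u\|^2\le C_*N$.

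In both designs, $C_*$ is independent of $L$ and of the scales.

*The probe.* The vector $u$ is independent of the matrix and noise of probe block $t$. Write $G$ for the standardized $n_0\times N$ probe matrix. Then
$$\frac{r_t-x}{\Delta_t}=\frac{G^{\mathsf T}b}{n_0}-u,\qquad b=Gu+\tilde w,$$
where $\tilde w$ has independent Gaussian entries of variance $M\sigma^2/\Delta_{t,1}^2\le M$.

Let $\hat u$ be a unit vector with $u=\|u\|\hat u$. Decomposing $G$ along $\hat u$ gives
$$\frac{G^{\mathsf T}b}{n_0}=\frac{(G\hat u)^{\mathsf T}b}{n_0}\,\hat u+\frac{\|b\|}{n_0}(I-\hat u\hat u^{\mathsf T})\zeta,$$
where $\zeta\sim\mathcal N(0,I_N)$ is independent of $x$. The first coefficient is $\|u\|+O_p(1)$. W.h.p. the second is at most $\tau_0:=\sqrt{2(C_*+\delta)/\epsilon}$.

Thus $(r_t-x)/\Delta_t$ differs from $\|b\|\zeta/n_0$ by a vector of Euclidean norm $O_p(1)$. For all but $O_p(1)$ coordinates,
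$$|r_{t,j}-x_j|\le\Delta_{t,j}(1+\tau_0|\zeta_j|).\tag{19}$$

*The next round.* Choose $L$ with $\mathbb P(1+\tau_0|Z|>L)<\vartheta$. Then (19) and the law of large numbers give (i) at $t+1$. Define
$$\psi(s)=\sum_{a\in\mathcal A}\mathbb E\Big[(X-a)^2\,\mathbf 1\big\{|X-a|\le s(2L+1+\tau_0|Z|)\big\}\Big].$$
By (19), the average contribution of a coordinate of group $g$ to the sum in (ii) at $t+1$ is at most $\psi(\Delta_{t,g})/\Delta_{t+1,g}^2+o_p(1)$. The exceptional coordinates are negligible because $\max_jx_j^2=o_p(N)$. So (17) gives (ii), and the induction closes.

Finally, $\mathbb P(0<|X-a|\le s)\to0$ as $s\to0$, so $\psi(s)=o(s^2)$ by dominated convergence. Under Assumption 2, this probability is at most $Cs$ for all $s$, so $\psi(s)\le C_1s^3$. ∎

### C. Choice of the Scales

For $g<t\le k$, we have $\Delta_{t,g}=\rho_t\Delta_{t-1,g}$ and $\Delta_{t-1,g}\le\rho_{t-1}$. In these rounds, (17) therefore follows from
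$$\psi(s)\le\rho_t^2s^2\qquad\text{for all }s\le\rho_{t-1}.\tag{20}$$

*Upper bound in Theorem 3.* Use Design I. Choose any $\rho_T$, and then $\rho_{T-1},\dots,\rho_1$ in turn so that (20) holds. For every $\sigma\le\rho_1\cdots\rho_T$, the error of $\hat x_T$ is at most $C_*\rho_T^2$ w.h.p. Since $\rho_T$ is arbitrary, $D_T\to0$. ∎

Under Assumption 2 and for small $\sigma$, take
$$\rho_t=C_1\rho^{2^{k-t}},\qquad\text{where }\rho\text{ solves }\ \sigma=C_1^k\rho^{2^k-1}.\tag{21}$$
Then $\rho_t^2=C_1\rho_{t-1}$, so (20) holds.

*Upper bound in Theorem 4.* Use Design I with (21). The error is at most $C_*\rho_T^2\le C\sigma^{2/(2^T-1)}$. ∎

*Proof of Theorem 5(b).* We may assume $T=3k$. Use Design II with (21). For $t>k$, put
$$C_1\Delta_{t,g}=\max\big\{C_1\sigma,\ (C_1\Delta_{t-1,g})^{3/2}\big\},$$
which satisfies (17). After $2k$ such rounds,
$$C_1\Delta_{3k,g}\le\max\big\{C_1\sigma,\ (C_1^2\rho)^{(9/4)^k}\big\}.$$
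Since $(9/4)^k>2^k-1$, the right side equals $C_1\sigma$ for small $\sigma$. The error is at most $C_*\sigma^2$. ∎

## VIII. Conclusion

For the mixed priors considered here, $T$ solves with diagonal precisions and the best variance profile have sampling threshold $d/(1-(1-d)^T)$. No coordinatewise modification of diagonal EP within Definition 3 improves on it. For priors such as the Bernoulli–Gaussian, the threshold approaches the information dimension exponentially fast. The noise exponent at the minimal number of solves decays like $2^{-T}$, and error $O(\sigma^2)$ requires a rate gap of order $1/T$.

Three questions remain open. We have not decided whether the error can vanish at the boundary rate $\delta=\delta_T$. The two bounds in Theorem 5 differ by a factor of about three in $T$. We also have not proved that the clipped EP recursion of [1] itself attains $\delta_T$, since our construction uses the messages (16) and held-out rows.

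## Appendix A. Proof of Lemma 2

*(a)* The posterior is equivalent to the prior and hence nondegenerate, so $m>0$. Two independent observations of precisions $p$ and $q-p$ are equivalent to one of precision $q$ [23], so $m(q)\le\mathcal E$. Jensen's inequality gives $\mathcal E\le\bar{\mathcal E}$. The last bound follows from the linear-estimator bound $1/m(p)\ge p+1/m(0)$.

*(b)* Write $R=X+Z/\sqrt q$ and $\hat Z(R)=\mathbb E[Z\mid R]$. Then
$$\sqrt q\,\big(X-\mathbb E[X\mid R]\big)=\hat Z(R)-Z .$$
Given that $X$ comes from $P_{\rm ac}$, with density $f$, the pair $(Z,R)$ has density $\varphi(z)f(r-z/\sqrt q)$, where $\varphi$ is the standard normal density. Translations are continuous in $L^1$, so this law converges in total variation to a product law. Hence, for every $K$,
$$\liminf_{q\to\infty}q\,m(q)\ge d\,\inf_c\mathbb E\min\{(Z-c)^2,K\}=d\,\mathbb E\min\{Z^2,K\}.$$
Let $K\to\infty$.

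*(c)* We have
$$1\ge q\,\mathcal E(p,q)\ge\mathbb E\frac{qV_p}{1+qV_p}.\tag{22}$$
The variance of the law proportional to $e^{bx-px^2/2}P_X(dx)$ is positive and continuous in $(b,p)\in\mathbb R\times[0,\infty)$. Its value at $b=pX+\sqrt pZ$ is $V_p$. So the variables $1/V_p$ are tight over bounded $p$, and (22) gives the claim.

*(d)* By (22) and the proof of (c), it suffices to show that $1/(p^{3/2}V_p)$ is tight as $p\to\infty$. Use the notation of (b) with $p$ in place of $q$, and fix $K$.

Suppose $X=a\in\mathcal A$ and $|Z|\le K$. The unnormalized posterior $e^{-p(x-R)^2/2}P_X(dx)$ has mass at most one. For large $p$, it has density at least $c_K>0$ on $[a,a+p^{-1/2}]$. Hence $V_p\ge c_Kp^{-3/2}/12$.

For the continuous part, the conditional Chebyshev inequality gives
$$\mathbb P\big(V_p\le p^{-3/2},\,X\notin\mathcal A\big)\le K^{-2}+\mathbb P\big(|Z-\hat Z(R)|\le Kp^{-1/4},\,X\notin\mathcal A\big).$$
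The last term tends to zero by the total-variation convergence in (b). Since $K$ is arbitrary, tightness follows. ∎

## Appendix B. State Evolution for Programs

Call a sequence of arrays $a=(a_j)_{j\le N}$, with $a_j\in\mathbb R^k$, *uniformly integrable* if for every $\epsilon$ there is $R$ such that $\langle|a|^2\mathbf 1\{|a|>R\}\rangle\le\epsilon$ w.h.p. This property passes to limits in $\|\cdot\|_N$, because
$$|a|^2\mathbf 1\{|a|>2R\}\le4|a-a'|^2+4|a'|^2\mathbf 1\{|a'|>R\}.$$

**Lemma 3.** Let $f$ be regular and $a$ uniformly integrable. For every $\epsilon>0$ there is $\epsilon'>0$ such that, w.h.p., $\|a'-a\|_N\le\epsilon'$ implies $\|f(a')-f(a)\|_N\le\epsilon$.

*Proof.* Use equicontinuity on the coordinates with $|a_j|\le R$ and $|a_j'-a_j|\le\sqrt{\epsilon'}$. For large $R$ and then small $\epsilon'$, the other coordinates contribute arbitrarily little to $\langle1+|a|^2+|a'|^2\rangle$. Use linear growth on them. ∎

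*Proof of Proposition 2.* The row and column sums of $S$ are bounded, so the parameters in (4) are bounded by induction.

Multiply each $f_k$ and $g_k$ by a smooth cutoff that equals one on the ball of radius $\log N$ and vanishes outside twice that radius. Condition on $(w,x)$, whose entries are at most $\log N$ in modulus w.h.p. Apply Theorem 1 with
$$H=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix},\qquad\zeta^0=(w,x).$$
The first step computes $Ax$, and the next steps compute $u^1,z^1,u^2,\dots$. The resulting recursion is (4) with the cutoffs, and with the signal and noise frozen at $x_j$ and $w_i$. The two-row statement shows that the conditional variance of each empirical average tends to zero.

We claim that the conditional parameters differ from those of (4) by $o_p(1)$, uniformly over rows and columns. Suppose this holds up to some step. A new parameter has the form $\sum_jS_{ij}J_j(x_j;\pi_j)$, or the transposed form with $w_i$. Here $\pi_j$ lists the earlier parameters, and $J_j$ is the Gaussian expectation of a function whose value and gradient are polynomially bounded. We make three replacements.

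1. Removing the cutoffs changes $J_j(x;\pi)$ by at most $C(1+|x|)^C/\log N$.
2. Replacing $\pi$ by its deterministic counterpart $\pi'$ changes it by at most $C(1+|x|)^C|\pi-\pi'|^{1/2}$, since the square root of a positive semidefinite matrix is $\frac12$-Hölder.
3. The resulting sum has independent terms and centered fourth moment $O(N^{-2})$. A union bound over $i$ lets us replace it by its mean.

This proves the claim. The same replacements apply to the test averages, so the proposition holds for the truncated program. In particular, its iterates are uniformly integrable on both sides.

By Lemma 3, the bound on $\|A\|$ and induction, the original and truncated iterates differ by $o_p(1)$ in normalized norm. The splitting used in Lemma 3 then transfers the test averages. ∎

## Appendix C. Proof of Proposition 1

### A. Coordinatewise Operations

Members of $\mathcal C_t$ are uniformly integrable, by Proposition 2. Finitely many $t$-round programs can be run side by side in $t$ rounds. By truncation and mollification, a regular family can be approximated uniformly on any ball by a smooth family, with a growth constant independent of the ball. Lemma 3 now shows that regular functions of finitely many members of $\mathcal C_t$ lie in $\mathcal C_t$.

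It remains to show that $\gamma,\beta\in\mathcal C_{t-1}$, with $\gamma\in[\gamma_-,\gamma_+]^N$, imply $\hat x_t,h_t,v_t\in\mathcal C_t$.

### B. The Solution of the Linear System

W.h.p. the matrix inverted in (1) has spectrum in $[\gamma_-,C]$. The iteration
$$\xi^0=0,\qquad\xi^{k+1}=\xi^k+C^{-1}\big(A^{\mathsf T}\Omega_t(y-A\xi^k)+\beta-\gamma\xi^k\big)$$
therefore converges geometrically to $\hat x_t$ in $\|\cdot\|_N$.

Replace $\gamma,\beta$ by outputs $\gamma',\beta'$ of a $(t-1)$-round program, smoothly clipped so that $|\gamma'|\le2\gamma_+$. Any fixed number of steps then forms a single round of type (3). Its slopes are deterministic if $\gamma$ is.

By induction on $k$, the modified iterate is arbitrarily close to $\xi^k$ when $\gamma',\beta'$ are close enough to $\gamma,\beta$. The only term that needs care is $(\gamma-\gamma')\xi^k$. It is small because $\gamma-\gamma'$ is bounded and small in $\|\cdot\|_N$, while $\xi^k$ lies in $\mathcal C_t$ by the induction hypothesis and is thus uniformly integrable.

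So $\hat x_t\in\mathcal C_t$. One more step in the same round gives $h_t\in\mathcal C_t$.

### C. The Diagonal of the Inverse

In the random-matrix computation, absorb $\Omega_t^{1/2}$ into $A$ and $\Omega_t$ into $S$. Put
$$\Gamma=\operatorname{diag}\gamma,\qquad C(\gamma)=(A^{\mathsf T}A+\Gamma)^{-1},\qquad\Lambda(v)=S^{\mathsf T}\frac1{1+Sv}.$$
The map $\Lambda$ is bounded on positive vectors, and changing $v$ by factors in $[e^{-s},e^s]$ changes $\Lambda(v)$ by such factors. Since $\gamma\ge\gamma_-$, the map $v\mapsto1/(\gamma+\Lambda(v))$ is a uniform contraction for the distance $\|\log v-\log v'\|_\infty$. Let $v(\gamma)$ be its fixed point. We claim that
$$\sup_{\gamma\in[\gamma_-,\gamma_+]^N}\|\operatorname{diag}C(\gamma)-v(\gamma)\|_N\xrightarrow{p}0 .\tag{23}$$

For deterministic $\gamma$, this is a standard deterministic equivalent [24], and we recall the argument. Let $\tilde C=(I+A\Gamma^{-1}A^{\mathsf T})^{-1}$. Schur complements give
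$$1/C_{jj}=\gamma_j+A_{\cdot j}^{\mathsf T}\tilde C^{(j)}A_{\cdot j},\qquad1/\tilde C_{ii}=1+A_{i\cdot}C^{(i)}A_{i\cdot}^{\mathsf T},$$
where the superscripts denote deletion of column $j$ or row $i$. W.h.p. all these quadratic forms are within $N^{-1/3}$ of their conditional means. A deletion changes the inverse by a bounded rank-one matrix, and hence changes those means by $O(1/N)$.

So $\operatorname{diag}C(\gamma)$ is an approximate fixed point of the contraction. It follows that $\|\mathbb E\operatorname{diag}C(\gamma)-v(\gamma)\|_\infty\to0$, uniformly in $\gamma$.

To obtain the supremum in (23), let $E$ be a diagonal sign matrix. The gradient of $N^{-1}\operatorname{Tr}(EC)$ in $A$ is $-2N^{-1}ACEC$, and $\|AC\|\le\gamma_-^{-1/2}$. This trace is therefore $O(1/N)$-Lipschitz in the standardized entries of $A$. It deviates from its mean by $\epsilon$ with probability at most $2e^{-c\epsilon^2N^2}$.

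Take a union bound over the $2^N$ sign matrices and over an $\epsilon$-net of $[\gamma_-,\gamma_+]^N$ in the maximum norm, which has size $e^{O(N)}$. Since $\|C(\gamma)-C(\gamma')\|\le\gamma_-^{-2}\|\gamma-\gamma'\|_\infty$, we obtain (23) in the normalized $\ell_1$ norm. All entries are bounded, so (23) follows.

Finally, iterate $v^{k+1}=1/(\gamma+\Lambda(v^k))$ from a constant positive vector, now with the random $\gamma\in\mathcal C_{t-1}$. Suppose $v^k\in\mathcal C_{t-1}$, and approximate it by a bounded nonnegative program output $v'$. By Proposition 2, applied along any sequence of rows $i$, the number $(Sv')_i$ is deterministic up to $o_p(1)$. By bounded convergence, the same holds on average over $i$.

Hence $\Lambda(v^k)$ is w.h.p. arbitrarily close to a bounded deterministic vector, and $v^{k+1}\in\mathcal C_{t-1}$. The iterates converge uniformly to $v(\gamma)$, so (23) gives $v_t\in\mathcal C_{t-1}\subseteq\mathcal C_t$. Only coordinatewise operations were added in this step, so deterministic slopes are preserved. ∎
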